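# Polynomial rates and lower bounds for linear Nash equilibrium computation in multi-group resource allocation games over unknown digraphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed resource allocation; Directed graph; Hard balance constraint; Nash equilibrium seeking; Lower bound

## Abstract

The out-Laplacian algorithms of Zhou et al. (2026) compute the Nash equilibrium of a strongly monotone resource allocation game while keeping every group balanced at all iterations. They require agents to know their out-neighbors, and their guaranteed time constant can be exponential in the number $n$ of agents. This paper studies how far both features can be improved by algorithms of the same type: linear, time-invariant, and with coefficients chosen from each agent's own neighbor sets. A single design must serve all strongly connected digraphs with strongly connected groups.

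For games with condition number $\kappa$, an always-balanced algorithm is constructed whose coefficients do not depend on the digraph at all, whose order is polynomial in $n$, and whose time constant is $O(\kappa n^6)$. With exponential order and knowledge of in-neighbors, the time constant becomes $O(\kappa n^2)$. Conversely, for two equal groups and $\kappa\ge50$, every algorithm of this type has time constant $\Omega(\kappa n^{3/2})$, whatever its order. For one group with identical quadratic costs, the least time in which such an algorithm reaches the exact equilibrium without out-neighbor information is $n^2/4+O(n)$.

## 1. Introduction

When the iterates of a distributed resource allocation (DRA) algorithm are implemented online, supply must equal demand at every iteration. Laplacian-gradient methods meet this *hard balance constraint* by construction (Xiao & Boyd, 2006). Feasible methods have also been developed for lossy links (Doostmohammadian, Khan, Aghasi, & Charalambous, 2022), local constraints (Wu, Magnússon, & Johansson, 2023), and competing groups on undirected graphs (Zhou, Wen, Lv, Yang, & Chen, 2024).

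Zhou et al. (2026) treat the multi-group resource allocation game (RAG) over unbalanced digraphs. Their two algorithms combine an out-Laplacian transformation with linear estimators, and converge linearly to the Nash equilibrium (NE) under hard balance. Two questions remain. First, each agent must know its intra-group out-neighbors, which their Remark 2 identifies as a limitation. Second, their convergence guarantee can require about $2^n$ iterations, as Section 5 shows.

Both issues disappear if arbitrary logic is allowed, since the agents can flood the topology and then route messages. The algorithms of Zhou et al. (2026) do nothing of this kind. Apart from evaluating a gradient, each agent only forms fixed linear combinations. The question addressed here is what this architecture can achieve.

Existing results do not answer it. Finite-time consensus protocols use coefficients computed from the graph or from observed trajectories (Hendrickx, Jungers, Olshevsky, & Vankeerberghen, 2014; Sundaram & Hadjicostis, 2007). Without out-degrees, averaging is impossible for anonymous agents (Hendrickx & Tsitsiklis, 2015). Labeled agents can divide by an estimated Perron vector (Xi, Mai, Xin, Abed, & Khan, 2018), but this step is nonlinear and does not provide hard balance. The lower bounds of Scaman, Bach, Bubeck, Lee, and Massoulié (2017) and Kovalev et al. (2022) charge for the distance that information travels, which is less than $n$. The quadratic bound of Olshevsky and Tsitsiklis (2011) assumes one register per agent, and extra registers reduce the time to $O(n)$ on undirected graphs (Olshevsky, 2017).

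The contributions are the following.

(i) Out-neighbor information is unnecessary and the exponential time is avoidable. A linear time-invariant algorithm of polynomial order achieves hard balance and a polynomial time constant with graph-independent coefficients (Theorems 1 and 2).

(ii) For two equal groups and $\kappa\ge50$, the best time constant of linear time-invariant algorithms with locally chosen coefficients and unrestricted order lies between $\Omega(\kappa n^{3/2})$ and $O(\kappa n^2)$. It is $\Omega(\kappa\sqrt n)$ even on digraphs of diameter at most seven (Theorems 2 and 3).

(iii) For one group with identical quadratic costs, the optimal finite convergence time of such algorithms is $\Theta(n^2)$, and it is $n^2/4+O(n)$ without out-neighbor information. These bounds also hold for time-varying coefficients (Theorem 4).

Section 2 defines the problem and the algorithm class. Section 3 gives the construction and Section 4 the lower bounds. Section 5 contains an example, and Section 6 concludes. Proofs are in the appendices.

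**Notations and Definitions.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and $\mathrm{col}(\cdot)$ stacks vectors. A walk may repeat vertices. The degree of a function on $\{0,1\}^m$ is the least degree of a real polynomial representing it.

## 2. Problem statement

### 2.1. Communication topology

The agents $\mathcal V=\{1,\dots,n\}$ are partitioned into groups $\mathcal V_1,\dots,\mathcal V_N$ of sizes $n_1,\dots,n_N$. They communicate synchronously over a fixed digraph $\mathcal G$ without self-loops. Agent $p$ has in-neighbor set $\mathcal N_p$ and out-neighbor set $\mathcal N_p^{\rm o}$. As in Zhou et al. (2026), the labels and the partition are known to all agents.

**Assumption 1.** The digraph $\mathcal G$ is strongly connected, and so is the subgraph $\mathcal G_i$ induced by each group.

### 2.2. RAG

Agent $p$ has resource $R_p$, decision $x_p\in\mathbb R$ and private objective $f_p(x)$. Write $\boldsymbol x_i$ for the decisions of group $i$. This group solves

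$$
\min_{\boldsymbol x_i}\sum_{p\in\mathcal V_i}f_p(x)\quad\text{s.t.}\quad\sum_{p\in\mathcal V_i}x_p=\sum_{p\in\mathcal V_i}R_p. \tag{1}
$$

Let $\mathcal X$ be the set of $x$ satisfying all $N$ constraints. The pseudo-gradient $\mathbf P$ has $i$th block $\sum_{p\in\mathcal V_i}\partial f_p/\partial\boldsymbol x_i$.

**Assumption 2.** For $p\in\mathcal V_i$, the function $f_p$ is convex and continuously differentiable in $\boldsymbol x_i$. The maps $\partial f_p/\partial\boldsymbol x_i$ and $\mathbf P$ are $L$-Lipschitz.

**Assumption 3.** For some $\mu\in(0,L]$, one has $(x-x')^{\rm T}(\mathbf P(x)-\mathbf P(x'))\ge\mu\|x-x'\|^2$ for all $x,x'\in\mathcal X$.

These are the assumptions of Zhou et al. (2026), with a common Lipschitz constant. Put $\kappa=L/\mu$, $\Pi_i=I-\mathbf 1\mathbf 1^{\rm T}/n_i$ and $\Pi=\mathrm{diag}\{\Pi_1,\dots,\Pi_N\}$. The unique NE $x^*$ is the point of $\mathcal X$ with $\Pi\mathbf P(x^*)=0$.

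### 2.3. Design objective and constraint

Consider algorithms in which agent $p\in\mathcal V_i$ keeps a register vector $w_p$, with $w_p(0)=0$, and performs

$$
\begin{aligned}
s_p(k)&=S_pw_p(k),\qquad g_p(k)=\frac{\partial f_p}{\partial\boldsymbol x_i}(s_p(k)),\\
w_p(k+1)&=\sum_{q\in\mathcal N_p\cup\{p\}}A_{pq}B_q\,\mathrm{col}\big(w_q(k),g_q(k),R_q\big),\\
x_p(k)&=R_p+h_p^{\rm T}w_p(k).
\end{aligned}\tag{2}
$$

The sender applies $B_q$ and the receiver applies $A_{pq}$.

**Definition 1.** A *linear local algorithm* is a rule that chooses $S_p,B_p,h_p,A_{p1},\dots,A_{pn}$, of fixed dimensions, as functions of $p$, $\mathcal N_p$ and $\mathcal N_p^{\rm o}$. The rule may depend on the partition and on $\mu,L$. Its *order* is the largest dimension of $w_p$.

**Definition 2.** The algorithm has *time constant* $\tau\in(0,\infty)$ if

$$\limsup_{k\to\infty}\|x(k)-x^*\|^{1/k}\le e^{-1/\tau}$$

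for all digraphs, objectives and resources satisfying Assumptions 1–3. It meets the *hard balance constraint* if $x(k)\in\mathcal X$ for all $k$ in all these cases.

**Remark 1.** Both algorithms of Zhou et al. (2026) are of this type when they use zero initial estimates, locally chosen weights, and one step size valid for all digraphs. Each of their iterations uses two exchanges. Storing the result of the first exchange gives (2), with two rounds per iteration. For their gradient-tracking algorithm, the register holds the tracker minus the current gradient. The class also allows momentum and negative weights. It excludes ratios of registers, as in push-sum, and step sizes tuned to the particular digraph.

## 3. DRA algorithm without out-neighbor information

### 3.1. Algorithm design

The asymptotic estimators of Zhou et al. (2026) will be replaced by linear networks that reproduce their input exactly after a fixed delay.

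**Definition 3.** A *channel* from $p$ to $v$ with delay $T$ is a linear time-invariant network of registers, updated from in-neighbors as in (2) and started at zero, with the following property. Agent $p$ injects a scalar $u(k)$, where $u(k)=0$ for $k<0$, and agent $v$ reads $a(\mathcal G)u(k-T)$ from its registers. The number $a(\mathcal G)$ is the *gain*.

A *relay* with delay $T$ consists of one such channel for every ordered pair $(p,v)$, each with gain $1$ on every strongly connected digraph.

**Theorem 1.** *For every $n\ge2$, the following relays exist.*

*(a) A relay with delay at most $32n^6$ and order polynomial in $n$, whose coefficients are integers that do not depend on the digraph.*

*(b) A relay with delay $\lfloor(n+2)^2/4\rfloor$ and order $2^{O(n^2)}$, in which each agent's coefficients depend on the digraph only through its in-neighbor set.*

The proof is given in Appendix B.

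**Remark 2.** Flooding has a gain equal to an unknown number of walks, and a linear agent cannot divide by that number. It can, however, send a signal around closed walks and subtract what returns. If exactly one closed walk is counted, the signal is erased. This gives exact yes/no tests on the digraph, which then steer the signal along a shortest path.

Making a walk unique by random weights relies on the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987), in the manner of Reinhardt and Allender (2000). Converting counts into a Boolean value by a product follows Allender, Reinhardt, and Zhou (1999). In those works, the computation can read the whole graph. Here the tests are carried out by the unknown network itself.

Take one relay on $\mathcal G$ and one on each $\mathcal G_i$, padded by delay lines to a common delay $T$. Set $\eta=1/(4L)$.

**Algorithm 1** (relay-based DRA). All signals are zero at negative times. At each time $k\ge0$, agent $p\in\mathcal V_i$ forms

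$$
\begin{aligned}
\gamma_p(k)&=\sum_{q\in\mathcal V_i}\big(\Pi_ig_q(k-T)\big)_p,&&\text{(3a)}\\
z_p(k)&=z_p(k-2T)-\eta\gamma_p(k),\qquad x_p(k)=R_p+z_p(k),&&\text{(3b)}\\
(s_p(k))_q&=x_q(k-T)-\eta\gamma_q(k-T),\quad q\in\mathcal V,&&\text{(3c)}
\end{aligned}
$$

and evaluates $g_p(k)$ at $s_p(k)$. The terms in (3a) arrive through the relay on $\mathcal G_i$, and those in (3c) through the relay on $\mathcal G$.

Algorithm 1 has the form (2). It runs $2T$ interleaved copies of Popov's method (Popov, 1980), whose linear rate is known (Gidel, Berard, Vignoud, Vincent, & Lacoste-Julien, 2019).

### 3.2. Convergence analysis

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 meets the hard balance constraint and satisfies*

$$
\|x(k)-x^*\|\le3\max\{\|x(0)-x^*\|,\|x^*\|\}\,e^{-k/(16\kappa T)}. \tag{4}
$$

*Hence the time constant $512\kappa n^6$ is attained with polynomial order and graph-independent coefficients. The time constant $4\kappa(n+2)^2$ is attained with order $2^{O(n^2)}$. Neither design uses out-neighbors or out-degrees.*

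The proof is given in Appendix C.

**Remark 3.** These designs establish what is possible and are too large for practical use. The weights behind Theorem 1(a) are drawn once for each $n$. With probability at least $1-2^{-n}$ they work for all strongly connected digraphs simultaneously, but no efficient deterministic choice is given. Hard balance relies on the prescribed zero initialization.

## 4. Lower bounds for RAG

### 4.1. Digraph design

Fix integers $D,m\ge1$ and a vector $y\in\{0,1\}^m$. The digraph $\mathcal H_y$ has the following edges:

- two paths $\mathsf c_1\to\dots\to\mathsf c_D$ and $\mathsf d_1\to\dots\to\mathsf d_D$, and the edge $\mathsf d_D\to\mathsf c_1$;
- the edges $\mathsf c_D\to\mathsf a_j\to\mathsf c_1$ and $\mathsf d_D\to\mathsf b_j\to\mathsf d_1$, for $j=1,\dots,m$;
- the edge $\mathsf a_j\to\mathsf b_j$ whenever $y_j=1$.

This uses $2(D+m)$ agents. Any further agents are joined to $\mathsf c_1$ by two-way links. The digraph $\mathcal G_y$ consists of two such digraphs with the same $y$, one for each group, with a two-way link between their agents $\mathsf c_1$.

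For $y\ne0$, the digraph $\mathcal H_y$ is strongly connected. Every agent reaches $\mathsf c_1$ within $D+1$ steps and is reached from it within $2D+2$ steps. Thus $\mathcal G_y$ satisfies Assumption 1 and has diameter at most $3D+4$. For $y=0$, no walk leads from an agent $\mathsf c_1$ to an agent $\mathsf d_1$.

Only $\mathsf a_j$ and $\mathsf b_j$ can observe $y_j$, and a signal needs at least $D$ rounds to visit each new index $j$. A linear response after $k$ rounds therefore has degree at most $k/D$ in $y$. This brings the polynomial method (Minsky & Papert, 1969; Nisan & Szegedy, 1994) to bear on distributed algorithms.

### 4.2. Convergence limits

**Theorem 3.** *Let $N=2$, $\kappa\ge50$ and $n_1,n_2\ge2(D+m)$. If a linear local algorithm of any order has time constant $\tau$, then*

$$
\tau\ge\frac{\kappa D\sqrt m}{140}. \tag{5}
$$

*This holds even if hard balance is not required and the rate is required only for quadratic games on the digraphs $\mathcal G_y$, $y\neq0$. In particular, if $n_1=n_2\ge4$, then*

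$$\tau\ge\kappa\lfloor n/8\rfloor^{3/2}/140 .$$

The proof is given in Appendix D.

**Remark 4.** If $\mathcal G_y$ were known, shortest-path routing could replace the relays in Algorithm 1, giving $\tau\le16\kappa(3D+4)$. Not knowing the digraph therefore costs a factor $\Omega(\sqrt m)$, and this factor multiplies $\kappa$. Taking $D=1$ and $n_1=n_2$ gives $\tau=\Omega(\kappa\sqrt n)$ at diameter at most seven.

The proof combines the degree bound with a conformal mapping argument. The latter idea comes from gain-margin theory (Tannenbaum, 1980) and was applied to optimization algorithms by Ugrinovskii, Petersen, and Shames (2023).

For the simplest RAG, matching bounds on the finite convergence time are available.

**Theorem 4.** *Let $N=1$, $n\ge4$ and $f_p=x_p^2/2$. Allow the coefficients in Definition 1 to depend also on $k$. Let $T^*$ be the least $k$ such that some algorithm has $x(k)=x^*$ for all resources and all strongly connected digraphs. Let $T^*_{\rm in}$ be the same quantity for algorithms that do not use $\mathcal N_p^{\rm o}$. Then*

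$$
\lfloor n/4\rfloor^2\le T^*\le T^*_{\rm in},\qquad
\lfloor n^2/4\rfloor\le T^*_{\rm in}\le\lfloor n^2/4\rfloor+n+1 .
$$

*The last bound is achieved by a time-invariant algorithm of order $2^{O(n^2)}$ that meets the hard balance constraint.*

The proof is given in Appendix E. For this task, out-neighbor information saves at most a constant factor.

**Remark 5.** Theorems 3 and 4 concern one design that works on every digraph of the family. They do not cover designs tuned to the digraph, or random designs that are allowed to fail on some digraphs.

## 5. Analytical example

Take one group of $n=2m\ge4$ agents $p_1,\dots,p_m,q_1,\dots,q_m$, and write $p_{m+1}=q_1$ and $q_{m+1}=p_1$. Use the edges $p_j\to p_{j+1}$ and $q_j\to q_{j+1}$ for $1\le j\le m$, together with $p_j\to p_1$ and $q_j\to q_1$ for $2\le j\le m$.

The out-Laplacian satisfies $(\mathcal L^{\rm oT}u)_p=\sum_{q\in\mathcal N_p^{\rm o}}(u_p-u_q)$. Set

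$$u_{p_1}=1,\qquad u_{p_j}=1-2^{j-m}\ \ (2\le j\le m),\qquad u_{q_j}=-u_{p_j}.$$

Then $u\perp\mathbf 1$ and $\|u\|^2\ge2$. The vector $\mathcal L^{\rm oT}u$ equals $\pm2^{2-m}$ at $p_1,q_1$ and vanishes elsewhere. Hence the second smallest eigenvalue $\lambda_2$ of $\mathcal L^{\rm oT}\mathcal L^{\rm o}$ is at most $2^{4-n}$.

Appendices C and D of Zhou et al. (2026) prove contraction factors $1-\epsilon$. Under their step-size conditions (10) and (21), both satisfy

$$\epsilon\le\frac{\lambda_2}{4\|\mathcal L^{\rm o}\|^2}\le2^{-n}.$$

Their guarantees thus require exponentially many iterations on this digraph, even when $\kappa=1$. The guarantee (4) is polynomial in $n$.

## 6. Conclusion

Linear time-invariant algorithms can solve strongly monotone RAGs under hard balance with a polynomial time constant and without out-neighbor information. For two equal groups and $\kappa\ge50$, their optimal time constant over unknown digraphs lies between $\Omega(\kappa n^{3/2})$ and $O(\kappa n^2)$. For one group with identical quadratic costs, the optimal finite convergence time is $\Theta(n^2)$. The remaining factor $\sqrt n$ in the time constant is not resolved here, nor is the question of whether $O(\kappa n^2)$ can be attained with polynomial order.

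## Appendix A. Three useful lemmas

**Lemma 1** (Isolation lemma; Mulmuley et al., 1987). *Give each element of an $n$-element set an independent uniform weight in $\{1,\dots,W\}$. Any fixed nonempty family of subsets has a unique member of minimum total weight with probability at least $1-n/W$.*

**Lemma 2** (Minsky & Papert, 1969; Nisan & Szegedy, 1994). *Let $\pi:\{0,1\}^m\to\mathbb R$ have degree $d$ and satisfy $\pi(0)=0$.*

*(a) If $\pi(y)=1$ for all $y\ne0$, then $d\ge m$.*

*(b) If $\pi(y)\in[1/2,1]$ for all $y\ne0$, then $d\ge\sqrt{m/3}$.*

**Proof.** The average of $\pi$ over vectors with $t$ ones is a polynomial $\bar\pi(t)$ of degree at most $d$. In (a), the polynomial $\bar\pi-1$ is nonzero and has $m$ roots.

In (b), let $c=\max_{[0,m]}|\bar\pi'|\ge1/2$. Then $\bar\pi$ takes values in $[-c/2,1+c/2]$ on $[0,m]$. Markov's inequality gives $c\le d^2(1+c)/m$, so $d^2\ge m/3$. ∎

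Call a block matrix *local* if its $(p,q)$ block depends on the digraph only through the neighbor sets of $p$ and $q$, and vanishes unless $q\in\mathcal N_p\cup\{p\}$.

**Lemma 3.** *On $\mathcal H_y$ or $\mathcal G_y$, consider a product of at most $k$ local matrices. Every entry in the block column of an agent $\mathsf c_1$ has degree at most $k/D$ in $y$.*

**Proof.** Expand the entry over walks that start at $\mathsf c_1$ in the digraph with $y=\mathbf 1$, allowing steps that stay in place. A term depends on $y_j$ only if its walk visits an agent $\mathsf a_j$ or $\mathsf b_j$.

The first such visit takes at least $D$ steps. Between visits with different indices, the walk must traverse one of the paths, which also takes at least $D$ steps. Each term is therefore a function of at most $k/D$ bits, and has degree at most $k/D$. ∎

## Appendix B. Proof of Theorem 1

Connecting channels in series multiplies their gains and adds their delays. Channels with the same endpoints and delay can be added or subtracted. A delay line inside one agent has gain $1$.

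**(a) Step 1: counting walks.** Let $\omega:\mathcal V\to\{1,\dots,4n\}$. A walk $p_0,p_1,\dots,p_\ell$ with $1\le\ell\le n-1$ is assigned

$$\text{weight }\ \sum_{i=1}^{\ell}\omega(p_i)\le4n^2,\qquad\text{rank }\ n(\ell-1)+p_1\le n(n-1).$$

Rank orders walks first by length and then by first hop.

Fix a source $p$. Every agent $q$ keeps registers $w_q^{\rho,j}$, indexed by a rank $\rho$ and a weight $j$. For $\rho\le n$, the register $w_q^{\rho,j}$ receives the input of $p$ if $\rho=q$, $j=\omega(q)$ and $p\in\mathcal N_q$, and is zero otherwise. For $\rho>n$, set

$$w_q^{\rho,j}(k+1)=\sum_{q'\in\mathcal N_q}w_{q'}^{\rho-n,\;j-\omega(q)}(k),$$

where registers with indices out of range are zero. The coefficients do not depend on the digraph, since an absent link simply contributes no term.

By induction, $w_q^{\rho,j}(k)$ equals $u(k-\lceil\rho/n\rceil)$ times the number of walks from $p$ to $q$ with rank $\rho$ and weight $j$. Padding and summing at the receiver gives a channel with delay $n$ whose gain counts the walks of weight $j$ and rank at most $\rho$.

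**Step 2: isolation.** For $p\ne v$, let $\mathcal W_{pv}(\rho)$ be the set of walks from $p$ to $v$ of rank at most $\rho$. Call a walk *reduced* if its vertices are distinct and there is no edge $p_i\to p_j$ with $j\ge i+2$.

A walk that is not reduced can be shortened, which lowers both its rank and its weight. Every minimum-weight member of $\mathcal W_{pv}(\rho)$ is therefore reduced. A reduced walk from $p$ is determined by its vertex set, because $p_{i+1}$ is the only out-neighbor of $p_i$ in that set outside $\{p_0,\dots,p_i\}$. By Lemma 1, a uniformly random $\omega$ gives a nonempty $\mathcal W_{pv}(\rho)$ a unique lightest member with probability at least $3/4$.

If $\mathcal G$ is strongly connected, the return family $\mathcal W_{vp}(n(n-1))$ is nonempty. So whenever $\mathcal W_{pv}(\rho)\ne\emptyset$, both families have unique lightest members with probability at least $1/2$.

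Draw $2n^2$ independent weight functions $\omega_t$. There are at most $2^{n(n-1)}n^4$ tuples $(\mathcal G,p,v,\rho)$. The probability that all the $\omega_t$ fail for some tuple with $\mathcal G$ strongly connected and $\mathcal W_{pv}(\rho)\neq\emptyset$ is at most

$$2^{n(n-1)}\,n^4\,2^{-2n^2}\le2^{-n}.$$

Fix weight functions for which this event does not occur.

**Step 3: exact tests.** Let $a_{t,j}$ count the pairs in $\mathcal W_{pv}(\rho)\times\mathcal W_{vp}(n(n-1))$ whose $\omega_t$-weights sum to $j$. Using Step 1 and summing over the splits of $j$, we realize $a_{t,j}$ as the gain of a channel from $p$ to itself with delay $2n$. Hence

$$\theta_{pv}(\rho)=1-\prod_{t=1}^{2n^2}\prod_{j=1}^{8n^2}(1-a_{t,j})$$

is the gain of a channel from $p$ to itself with delay $32n^5$.

Let $\mathcal G$ be strongly connected. If $\mathcal W_{pv}(\rho)$ is empty, all counts vanish and $\theta_{pv}(\rho)=0$. Otherwise, Step 2 provides a $t$ for which both minima are unique. At the sum $j$ of these minima, $a_{t,j}=1$, so $\theta_{pv}(\rho)=1$.

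**Step 4: routing.** Put $\theta_{pv}(0)=0$. The difference $\theta_{pv}(\rho)-\theta_{pv}(\rho-1)$ equals $1$ at the least rank of a walk from $p$ to $v$, and $0$ at every other rank. Therefore

$$\sum_{\rho\equiv q\ (\mathrm{mod}\ n)}\big(\theta_{pv}(\rho)-\theta_{pv}(\rho-1)\big)$$

equals $1$ for exactly one $q$ and $0$ for all others. That $q$ is the first hop of a shortest path from $p$ to $v$.

Define a *stage* as follows. For every $p\ne v$ and $q\ne p$, the signal at $p$ passes through the channel with the above gain and is then sent to $q$ in one round. Agent $v$ delays its own signal by $32n^5+1$ rounds. Signals arriving at the same agent are added.

A stage moves any signal not yet at $v$ one step closer to $v$, with gain $1$. After $n-1$ stages, every signal is at $v$. The total delay is $(n-1)(32n^5+1)\le32n^6$.

Step 1 uses polynomially many registers, and Steps 3 and 4 each use polynomially many copies of the preceding networks. The order is thus polynomial in $n$. All coefficients are graph-independent integers.

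**(b)** Let $\mathcal H$ be a strongly connected digraph on $\mathcal V$ with diameter $d$. Starting at $p$, go to the beginning of a shortest path of length $d$ and traverse it. Then visit the other $n-d-1$ vertices one by one and finish at $v$. This walk visits every agent and has length at most

$$d(n-d+2)\le(n+2)^2/4.$$

Chang and Tong (2013) give the corresponding bound for closed walks.

Assign separate registers to each position on this walk. Each agent on it multiplies the signal by $1$ if its in-neighbor set agrees with that in $\mathcal H$, and by $0$ otherwise. The gain is $1$ if $\mathcal G=\mathcal H$ and $0$ otherwise. Pad to delay $\lfloor(n+2)^2/4\rfloor$ and sum over all strongly connected $\mathcal H$. ∎

## Appendix C. Proof of Theorem 2

Since $\mathbf 1^{\rm T}\Pi_i=0$, equation (3a) gives $\sum_{p\in\mathcal V_i}\gamma_p(k)=0$. Hard balance follows from (3b).

Fix $k_0\in\{0,\dots,2T-1\}$, and let $x^j,\gamma^j$ be the stacked values at time $k_0+2Tj$. With $s^j=x^j-\eta\gamma^j\in\mathcal X$, equations (3) give

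$$\gamma^{j+1}=\Pi\mathbf P(s^j),\qquad x^{j+1}=x^j-\eta\gamma^{j+1}.$$

Put $e^j=x^j-x^*$ and $d^j=\gamma^j-\gamma^{j-1}$. For $j\ge1$ we have $s^j-s^{j-1}=-\eta(\gamma^j+d^j)$, so

$$\|d^{j+1}\|^2\le\tfrac18\big(\|\gamma^j\|^2+\|d^j\|^2\big).$$

Expanding the square gives

$$\|e^{j+1}\|^2=\|e^j\|^2-2\eta\langle\gamma^{j+1},s^j-x^*\rangle+\eta^2\|d^{j+1}\|^2-\eta^2\|\gamma^j\|^2 .$$

By Assumption 3,

$$\langle\gamma^{j+1},s^j-x^*\rangle\ge\mu\|s^j-x^*\|^2\ge\mu\big(\tfrac12\|e^j\|^2-\eta^2\|\gamma^j\|^2\big).$$

Thus $V_j=\|e^j\|^2+\eta^2\|d^j\|^2$ satisfies, for $j\ge1$,

$$V_{j+1}\le(1-\eta\mu)\|e^j\|^2+\tfrac14\eta^2\|d^j\|^2+\eta^2\big(2\eta\mu-\tfrac34\big)\|\gamma^j\|^2\le\Big(1-\frac1{4\kappa}\Big)V_j .$$

Let $\Delta$ be the maximum in (4). Either $\gamma^0=0$ or $\gamma^0=\Pi\mathbf P(0)$, so $\eta\|\gamma^0\|\le\Delta/4$. Since $x^0=x(0)-\eta\gamma^0$, we obtain in turn

$$\|e^0\|\le\tfrac54\Delta,\quad\|s^0-x^*\|\le\tfrac32\Delta,\quad\eta\|\gamma^1\|\le\tfrac38\Delta,\quad V_1\le4\Delta^2 .$$

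Hence $\|e^j\|\le2\Delta\exp(-(j-1)/(8\kappa))$ for all $j\ge0$. Using $j>k/(2T)-1$ and $2\exp(1/4)<3$ gives (4). ∎

## Appendix D. Proof of Theorem 3

**Step 1: the games.** Put $\Lambda=\kappa/2$ and $r=e^{1/\tau}$. Choose unit vectors $u_i\perp\mathbf 1$ in $\mathbb R^{n_i}$, and write $\xi_i=u_i^{\rm T}\boldsymbol x_i$. All resources are zero.

Each $f_p/\mu$ equals $x_p^2/2$, with the following additional terms for four agents.

| | Agent $\mathsf c_1$ | Agent $\mathsf d_1$ |
|---|---|---|
| Group 1 | $\lambda\xi_1\xi_2-\xi_1$ | $\lambda'\xi_1\xi_2$ |
| Group 2 | $-\lambda\xi_1\xi_2$ | $-\lambda'\xi_1\xi_2$ |

Here $\lambda\in J=(-0.55\kappa,0.55\kappa)$ and $\lambda'\in\{0,-\Lambda/\sqrt2\}$.

The Jacobian of $\mathbf P/\mu$ is the identity plus a skew-symmetric matrix of norm $|\lambda+\lambda'|\le0.91\kappa$. Each additional term is affine in the decision of its own group, and each individual gradient has Lipschitz constant at most $\mu(1+0.55\kappa)$. Assumptions 2 and 3 therefore hold. At the NE,

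$$\xi_1^*=\frac1{1+(\lambda+\lambda')^2}.$$

On $\mathcal G_y$, the algorithm takes the form

$$w(k+1)=(A+\lambda UV^{\rm T})w(k)+b,\qquad\xi_1(k)=c^{\rm T}w(k),$$

where $A,U,V,b,c$ do not depend on $\lambda$. The matrices $U,V$ have two columns, one for each agent $\mathsf c_1$. The matrix $V^{\rm T}$ reads the query points of these agents and does not depend on $y$. The matrix $U$ injects their additional gradient terms through one communication step. Define the $2\times2$ series

$$M(\zeta)=\sum_{k\ge1}\zeta^k\,V^{\rm T}A^{k-1}U .$$

It has two properties.

- **(P1)** By Lemma 3, the coefficient of $\zeta^k$ has degree at most $k/D$ in $y$.
- **(P2)** At $y=0$, the series does not depend on $\lambda'$, because no walk from an agent $\mathsf c_1$ reaches an agent $\mathsf d_1$.

The polynomial $\chi(\zeta,\lambda)=\det(I-\zeta A-\zeta\lambda UV^{\rm T})$ has degree at most two in $\lambda$. It satisfies $\chi(0,\lambda)=1$ and, near $\zeta=0$,

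$$\chi(\zeta,\lambda)/\chi(\zeta,0)=\det(I-\lambda M(\zeta)). \tag{D.1}$$

**Step 2: a zero-free determinant.** Fix $y\ne0$ and $\lambda'$. Only the output is assumed to converge, so hidden modes must be removed. Consider

$$X(\zeta,\lambda)=c^{\rm T}(I-\zeta A-\zeta\lambda UV^{\rm T})^{-1}b=\sum_{k\ge0}\big(\xi_1(k+1)-\xi_1(k)\big)\zeta^k .$$

For $\lambda\in J$, the series converges in $|\zeta|<r$, and its value at $1$ is $\xi_1^*$.

Write $X=X_1/X_2$ with coprime $X_1,X_2\in\mathbb C[\zeta,\lambda]$. Then $X_2$ divides $\chi$, so $X_2(0,\lambda)$ is a nonzero constant. For $\lambda\in J$, the identity $X_1=X_2X$ holds throughout the disc. In particular,

$$X_2(1,\lambda)=\big(1+(\lambda+\lambda')^2\big)X_1(1,\lambda).$$

The two sides are not identically zero, since $\zeta-1$ would otherwise be a common factor of $X_1$ and $X_2$. As the degree in $\lambda$ is at most two, $X_2(1,\lambda)$ is a nonzero constant multiple of $1+(\lambda+\lambda')^2$. It follows that $\chi/X_2$ does not depend on $\lambda$.

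Next, $X_2$ has no zero with $|\zeta|<r$ and $\lambda\in J$. If it had one, Hurwitz's theorem would give a zero in the disc for every nearby real $\lambda$. Each would also be a zero of $X_1$. But coprime polynomials in two variables have only finitely many common zeros.

Consequently, (D.1) extends analytically to $|\zeta|<r$ as

$$\frac{X_2(\zeta,\lambda)}{X_2(\zeta,0)}=\Big(1-\frac{\lambda\beta_1(\zeta)}\Lambda\Big)\Big(1-\frac{\lambda\beta_2(\zeta)}\Lambda\Big).$$

Since $[-\Lambda,\Lambda]\subset J$, both $\beta_1$ and $\beta_2$ lie in

$$\mathcal S=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).$$

At $\zeta=1$, their reciprocals are $(-\lambda'\pm\mathrm i)/\Lambda$.

**Step 3: a bounded analytic function.** Using the principal square root, define on $\mathcal S$

$$\psi(\beta)=\left(\frac{1-\sqrt{1-\beta^2}}{1+\sqrt{1-\beta^2}}\right)^2 .$$

The square root has positive real part, so $|\psi|<1$. The function

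$$\Psi_{\lambda'}(\zeta)=\tfrac12\big(\psi(\beta_1(\zeta))+\psi(\beta_2(\zeta))\big)$$

is analytic in $|\zeta|<r$, because it is symmetric in the roots of a monic quadratic with analytic coefficients. Near zero, it equals $\frac12\operatorname{tr}\psi(\Lambda M(\zeta))$. This last expression defines a real power series for every $y$, including $y=0$. Put

$$\Phi(\zeta,y)=\tfrac12\big(\Psi_0(\zeta)-\Psi_{-\Lambda/\sqrt2}(\zeta)\big)=\sum_{k\ge1}\Phi_k(y)\zeta^k .$$

Property (P1) is preserved under sums and products of series. Together with (P2), it gives

$$\deg\Phi_k\le k/D,\qquad\Phi_k(0)=0. \tag{D.2}$$

To estimate $\Phi(1,y)$, let $t$ lie in the upper half-plane. Direct differentiation gives

$$\Big|\frac{d}{dt}\psi(1/t)\Big|=\frac{4|\psi(1/t)|}{\sqrt{|1-t^2|}} .$$

As $t$ approaches $0$ and $1/\sqrt2$ vertically, $\psi(1/t)$ tends to $1$ and $-1$, respectively. On these two vertical lines, $|1-t^2|$ is at least $1$ and $1/2$, respectively. Integrating to height $1/\Lambda$ and using $\psi(\bar\beta)=\overline{\psi(\beta)}$ gives

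$$\Psi_0(1)\ge1-4/\Lambda,\qquad\Psi_{-\Lambda/\sqrt2}(1)\le-1+4\sqrt2/\Lambda .$$

With $\varepsilon=10/\kappa\le1/5$, we conclude that for every $y\ne0$,

$$|\Phi(\zeta,y)|<1\ \text{ for }|\zeta|<r,\qquad\Phi(1,y)\ge1-\varepsilon. \tag{D.3}$$

**Step 4: a polynomial of low degree.** Fix $y\ne0$. The function $1-\Phi(r\zeta,y)$ has positive real part in the unit disc and equals $1$ at zero. By Herglotz's theorem, its real part is the Poisson integral of a probability measure $\nu_y$. Put $a=1/r$, and write the Poisson and Fejér kernels as

$$\mathcal P(\vartheta)=\frac{1-a^2}{(1-a)^2+4a\sin^2(\vartheta/2)},\qquad
\mathcal F_K(\vartheta)=\frac{\sin^2(K\vartheta/2)}{K\sin^2(\vartheta/2)} .$$

By (D.3), $\int\mathcal P\,d\nu_y\le\varepsilon$. In particular, $\tanh(1/(2\tau))=\min\mathcal P\le\varepsilon$. Since $\mathcal F_K\le K$ and $\mathcal F_K\sin^2(\vartheta/2)\le1/K$,

$$\frac{\mathcal F_K}{\mathcal P}\le\frac{K(1-a)^2+4a/K}{1-a^2}\le K\tanh\frac1{2\tau}+\frac{2\tau}K .$$

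Choose $K=\lceil8\varepsilon\tau\rceil$. The right side is then at most $5\varepsilon+1/(4\varepsilon)$. The polynomial

$$\pi(y)=\sum_{k=1}^{K-1}\Big(1-\frac kK\Big)r^k\Phi_k(y)$$

satisfies, for every $y\neq0$,

$$0\le1-\pi(y)=\int\mathcal F_K\,d\nu_y\le5\varepsilon^2+\tfrac14\le\tfrac12 .$$

By (D.2), $\pi(0)=0$ and $\deg\pi\le8\varepsilon\tau/D$. Lemma 2(b) now gives

$$\tau\ge\frac{\kappa D\sqrt m}{80\sqrt3},$$

which implies (5). Taking $D=m=\lfloor n/8\rfloor$ proves the last statement. ∎

## Appendix E. Proof of Theorem 4

Every entry of $x^*$ equals the mean resource.

**Upper bound.** Use the relay of Theorem 1(b), whose delay is $T=\lfloor n^2/4\rfloor+n+1$. Agent $q$ sends the constant $R_q/n$ to every $p\ne q$, and $R_q/n-R_q$ to itself. Agent $p$ outputs $R_p$ plus the sum of its channel outputs. Then $x(k)=x(0)$ for $k<T$ and $x(k)=x^*$ for $k\ge T$, so hard balance holds.

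**Lower bound on $T^*$.** Use $\mathcal H_y$ with $D=m=\lfloor n/4\rfloor$. Give resource $n$ to $\mathsf c_1$ and zero to all other agents. The gradients are linear, so the output $\pi(y)=x_{\mathsf d_1}(k)$ is a linear combination of entries covered by Lemma 3, with coefficients independent of $y$. That lemma allows the factors to vary with time. Hence $\deg\pi\le k/D$.

At $y=0$, the agent $\mathsf d_1$ cannot be reached from $\mathsf c_1$, so $\pi(0)=0$. Exactness requires $\pi(y)=1$ for $y\ne0$. Lemma 2(a) gives $k\ge Dm=\lfloor n/4\rfloor^2$.

**Lower bound on $T^*_{\rm in}$.** Put $m=\lfloor n/2\rfloor$ and $D=n-m-1$. Use agents $\mathsf s,\mathsf c_1,\dots,\mathsf c_D,\mathsf b_1,\dots,\mathsf b_m$ with the edges

$$\mathsf c_1\to\dots\to\mathsf c_D\to\mathsf s,\qquad\mathsf c_D\to\mathsf b_j\to\mathsf c_1,\qquad\mathsf s\to\mathsf b_j\ \text{ if }y_j=1 .$$

This digraph is strongly connected exactly when $y\ne0$. Without out-neighbor information, only the coefficients of $\mathsf b_j$ depend on $y_j$.

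Give resource $n$ to $\mathsf s$ and zero to all other agents, and let $\pi(y)=x_{\mathsf c_D}(k)$. A walk from $\mathsf s$ to $\mathsf c_D$ that visits $d$ distinct agents $\mathsf b_j$ has at least $d(D+1)$ steps. The expansion used in Lemma 3 therefore gives $\deg\pi\le k/(D+1)$. Again $\pi(0)=0$ and $\pi(y)=1$ for $y\ne0$. By Lemma 2(a),

$$k\ge m(D+1)=m(n-m)=\lfloor n^2/4\rfloor .\qquad∎$$
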